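# Necessary and Sufficient KSD Conditions for Strictly Dissipative Control of Retarded and Neutral Systems with Incommensurate Delays and Integrable Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper strengthens the theorem of Feng, Zheng, Wang and Xiao on memoryless dissipative control via the Kronecker-Seuret Decomposition (KSD), which is a sufficient condition for retarded systems. We add to the Krasovskiĭ functional (KF) a term that couples history windows of equal length. The resulting matrix inequalities contain the original ones and apply to well-posed coupled differential-difference systems with bounded memory, including neutral systems and systems with delayed disturbances. They are sufficient for arbitrary finite delay measures. For any summable family of pointwise delays, commensurate or not, together with integrable kernels, they are also necessary: a gain is exponentially stabilizing and strictly dissipative if and only if they are feasible at some finite order. Two examples show that this fails without the new term. The inequalities are linear for a fixed gain and nonconvex when the gain is free. No bound on the required order is given.**

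## I. Introduction

Pointwise and distributed delays describe the transport of signals and material. In a retarded system they act only on the state, which is smoothed by an integrator. In neutral systems, lossless propagation models and loops with delayed measurement noise, they also act on signals that are not smoothed. Interference between different delays then persists at arbitrarily high frequencies, and the arithmetic relations among the delays affect stability and performance.

The Krasovskiĭ functional (KF) approach reduces questions on linear time-delay systems (LTDSs) to matrix inequalities. Feng, Zheng, Wang and Xiao [1, Theorem 1] used the Kronecker-Seuret Decomposition (KSD) to obtain a sufficient condition for memoryless dissipative stabilization. It covers retarded systems with finitely many pointwise delays and $\mathscr L^2$ kernels, and its conservatism is discussed qualitatively in [2]. Other sufficient conditions include the Bessel–Legendre hierarchy of linear matrix inequalities (LMIs) [3], its relatives for dissipativity [4], [5], and operator methods for synthesis [6], [7].

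Less is known about necessity. The closest result is due to Bajodek, Seuret and Gouaisbaut [8]. They proved, with an estimate of the order, that the hierarchy of [3] is exact for the stability of a retarded system with one delay. Tests based on the delay Lyapunov matrix [9], [10] concern stability and require that matrix. The converse theorems in [11], [12] cover neutral systems, but their functionals are not finitely parameterized. Exact LMI hierarchies are known for strong delay-independent stability [13] and for strong stability of difference equations [14], [15]. We know of no exact finite-dimensional KF condition for delay-dependent stability and dissipativity of neutral systems with several incommensurate delays.

In this paper we give such a condition. We allow additional nodes in the partition of the history interval, and we let the KF couple all windows of equal length whose endpoints are nodes.

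- Theorem 1 proves sufficiency for arbitrary finite delay measures on a bounded interval. It contains [1, Theorem 1].
- Theorem 2 proves necessity for exponential stability with strict dissipativity, provided that the Fourier transform of the nonatomic part of the measure vanishes at infinity. This covers every system in [1].
- Theorem 3 concerns finitely many pointwise delays and $\mathscr L^2$ kernels. One partition serves all systems if the delays and the memory length are commensurate. No partition does so for two incommensurate delays.

Several ingredients come from earlier work. Stacked delayed copies of the state appear in [13], and coupled subintervals of equal length in [16]. Step 1 of the necessity proof is the Fejér averaging argument for positive trigonometric polynomials [17], [18]. Lemma 3 is a form of the Kalman–Yakubovich–Popov lemma, proved as in [19]. The remainder of the delay measure is handled by Willems' available storage [20]. The main new steps are to combine Fejér averaging with the KSD moments, and to rewrite the resulting indefinite functional exactly with positive semidefinite weights.

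Section II formulates the problem. Section III states the theorems and their consequences for synthesis. Section IV gives two analytical examples, and Section V concludes. The theorems are proved in the appendices.

### *Notation*

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\mathscr L^2$ norm or the induced matrix norm. Let $\mathsf{Sy}(X)=X+X^\top$. Both $\mathbf{Col}$ and $[X_i]_i$ denote column-wise concatenation, $\otimes$ is the Kronecker product, and $\oplus$ is the block-diagonal sum. Empty matrices are allowed. The imaginary unit is $\mathsf j$, and real quadratic forms act on complex vectors as Hermitian forms. The size of a finite set $F$ is $|F|$.

For a finite real matrix-valued Borel measure $\mu$ on $[-r,0]$, the total variation measure is $|\mu|$, and
$$
(\mu*y)(t)=\int_{[-r,0]}\mathsf d\mu(\tau)\,y(t+\tau),\qquad \widehat\mu(\omega)=\int_{[-r,0]}e^{\mathsf j\omega\tau}\,\mathsf d\mu(\tau).
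$$
Finally, $y_t(\tau)=y(t+\tau)$.

## II. Problem Formulation

### *A. Open-Loop LTDS*

Let $r>0$. We consider, for almost all $t\ge0$,
$$
\begin{bmatrix}\dot x(t)\\ y(t)\\ z(t)\end{bmatrix}=Ax(t)+Dw(t)+(\mathcal A*y)(t)+(\mathcal B*u)(t), \tag{1}
$$
with $x(0)=x_0\in\mathbb R^n$ and initial history $\psi\in\mathscr L^2([-r,0];\mathbb R^\ell)$ for $y$. Here $u(t)\in\mathbb R^p$ is the control, $w(t)\in\mathbb R^q$ the disturbance and $z(t)\in\mathbb R^m$ the regulated output. The coefficients $\mathcal A,\mathcal B$ are finite measures on $[-r,0]$. As in [1], the supply rate is
$$
\mathsf s(z,w)=z^\top J_1z+2z^\top J_2w+w^\top J_3w,\qquad J_1\preceq0. \tag{2}
$$
The $\mathscr L^2$ gain bound $\gamma$ corresponds to $\mathsf s=\gamma|w|^2-|z|^2/\gamma$.

*Remark 1:* The model of [1] is the case where the middle equation reads $y=x$ and the measures consist of finitely many atoms and $\mathscr L^2$ densities. The choice $y=\mathbf{Col}(x,\dot x,w)$ gives neutral systems with delayed disturbances. The case $n=0$ gives difference and integral delay equations.

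Let $\mu$ be a finite measure on $[-r,0]$ with $\ell$ columns. A *decomposition of $\mu$ with tolerance* $\rho\ge0$ is an identity
$$
(\mu*y)(t)=\sum_{a\in\mathcal R^\circ}A_ay(t-a)+\int_{-r}^0\widetilde A(\tau)y(t+\tau)\,\mathsf d\tau+(\mu_e*y)(t). \tag{3}
$$
Here $\mathcal R^\circ\subset[0,r]$ is finite and contains $0$ and $r$, the kernel $\widetilde A$ is in $\mathscr L^2$, and $\sup_\omega\|\widehat\mu_e(\omega)\|\le\rho$. The total variation of $\mu_e$ is always a valid tolerance. For finitely many atoms and an $\mathscr L^2$ density we can take $\rho=0$. In general we use the following hypothesis.

**(H)** The nonatomic part $\mu_c$ of $\mu$ satisfies $\widehat\mu_c(\omega)\to0$ as $|\omega|\to\infty$.

By the Riemann–Lebesgue lemma, (H) holds for any summable family of atoms plus an $\mathscr L^1$ density.

*Proposition 1:* Under (H), a decomposition (3) exists for every $\rho>0$.

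*Proof:* Retain finitely many atoms, so that the others have small total variation. Convolve $\mu_c$ with the uniform probability measure on $[-\delta,0]$. The result has a bounded density. Its transform is $\widehat\mu_c$ times a factor that is bounded by one and tends to one locally uniformly as $\delta\to0$. By (H), this transform converges uniformly to $\widehat\mu_c$. The portion of the density outside $[-r,0]$ has total variation at most $|\mu_c|([-r,-r+\delta])\to0$, so it can be discarded. ■

A *node set* is a finite set $\mathcal R=\{0=r_0<r_1<\dots<r_\nu\}$ containing $\mathcal R^\circ$. We allow $r_\nu>r$ and extend $\widetilde A$ by zero. The *cells* are $\mathcal I_i=[-r_i,-r_{i-1}]$, with lengths $\acute r_i=r_i-r_{i-1}$.

We use the KSD of [1] in orthonormal coordinates. On each cell it consists of a column $g_i$ of orthonormal $\mathscr L^2$ functions, whose first $d_i\ge1$ entries form a column $f_i\in\mathscr W^{1,2}$, and constant matrices $M_i,\widehat A_i$ with
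$$
f_i'=M_ig_i,\qquad \widetilde A=\widehat A_i(g_i\otimes I_\ell)\quad\text{on }\mathcal I_i. \tag{4}
$$
Any orthonormal $f_i\in\mathscr W^{1,2}$ can be completed to such a $g_i$, by applying Gram–Schmidt to the entries of $f_i'$ and $\widetilde A$. The KSD has *order at least $d$* if the span of each $f_i$ contains all polynomials of degree less than $d$.

### *B. Derivation of Closed-Loop System*

We apply $u=Ky$, where $K$ belongs to a prescribed set $\mathcal K\subseteq\mathbb R^{p\times\ell}$. A zero pattern in $\mathcal K$ can restrict the feedback to the measured components of $y$. The closed-loop system (CLS) is
$$
\mathbf{Col}(\dot x,y,z)=Ax+Dw+\mu*y,\qquad \mu=\mathcal A+\mathcal BK. \tag{5}
$$
Let $\mu_y$ be the middle block row of $\mu$. We assume throughout that the CLS is *well posed*, meaning that $I_\ell-\mu_y(\{0\})$ is invertible for all $K\in\mathcal K$. This is automatic in [1].

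*Definition 1:* A gain $K\in\mathcal K$ is *admissible* if there are $c,\alpha,\varepsilon_0>0$ for which both of the following hold.

1. *Exponential stability.* For $w=0$ and all initial data, $|x(t)|+\|y_t\|\le ce^{-\alpha t}(|x_0|+\|\psi\|)$.
2. *Strict dissipativity.* For zero initial data and all $w\in\mathscr L^2$, $\int_0^\infty\mathsf s(z,w)\,\mathsf dt\ge\varepsilon_0\|w\|^2$.

*Lemma 1:* Replace $Dw$ in (5) by a locally square-integrable forcing $\varsigma$. There is a unique solution with $x$ locally in $\mathscr W^{1,2}$ and $y,z$ locally in $\mathscr L^2$. If the CLS is exponentially stable, then solutions with compactly supported forcing decay exponentially. Moreover, for zero initial data the map $\varsigma\mapsto(x,\dot x,y,z)$ is bounded on $\mathscr L^2(0,\infty)$.

*Proof:* Integrate the first equation, and solve the second for the undelayed $y(t)$. On $[0,\delta]$ this is an affine fixed-point equation for $(x,y)$ in $\mathscr L^2$. In the norm $\delta^{-1/2}\|x\|+\|y\|$, its linear part has norm $O(\delta^{1/2}+|\mu|([-\delta,0)))$. It is therefore a contraction for a small $\delta$ independent of the data. Iteration gives existence, uniqueness and bounded dependence on bounded intervals.

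Under stability, a solution decays exponentially once the forcing stops. In particular, the response to $\varsigma$ supported in $[k,k+1]$ has norm at most $c'e^{-\alpha i}\|\varsigma\|$ on $[k+i,k+i+1]$. Young's inequality for sequences gives the last claim. ■

Fix a decomposition (3) of $\mu$, a node set and a KSD. For a history $\psi$ on $[-r_\nu,0]$ put
$$
\xi_i=\int_{\mathcal I_i}(g_i\otimes I_\ell)\psi\,\mathsf d\tau,\qquad
\eta=\mathbf{Col}\Big(x,\Big[\int_{\mathcal I_i}(f_i\otimes I_\ell)\psi\,\mathsf d\tau\Big]_{i=1}^\nu\Big). \tag{6}
$$
The matrix inequalities will act on
$$
\vartheta=\mathbf{Col}\big(x,\ v,\ \chi,\ [\xi_i]_{i=1}^\nu\big),\qquad v=\mathbf{Col}(x',z,w),\quad \chi=[\chi_a]_{a\in\mathcal R}.
$$
Along a trajectory, $x'=\dot x(t)$, $\chi_a=y(t-a)$ and $\psi=y_t$.

Define constant matrices by $\mathbf N\vartheta=\eta$, $\mathbf Y\vartheta=\chi_0$, $\vartheta^\top\mathbf J\vartheta=\mathsf s(z,w)$ with $\mathbf J$ symmetric, and
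$$
\mathbf M\vartheta=\mathbf{Col}\Big(x',\big[f_i(-r_{i-1})\otimes\chi_{r_{i-1}}-f_i(-r_i)\otimes\chi_{r_i}-(M_i\otimes I_\ell)\xi_i\big]_{i=1}^\nu\Big), \tag{7}
$$
$$
\mathbf E\vartheta=\mathbf{Col}(x',\chi_0,z)-Ax-Dw-\sum_{a\in\mathcal R^\circ}A_a\chi_a-\sum_{i=1}^\nu\widehat A_i\xi_i. \tag{8}
$$
Integration by parts gives $\dot\eta=\mathbf M\vartheta$, and the CLS reads $\mathbf E\vartheta=\mu_e*y$.

## III. Controller Synthesis under Dissipativity

Let $h$ range over the positive differences of nodes. The windows of length $h$ are collected in
$$
\mathcal R_h=\{a\in\mathcal R:a+h\in\mathcal R\},\qquad Y_h(\tau)=[\psi(\tau-a)]_{a\in\mathcal R_h},\quad\tau\in[-h,0].
$$
We use the KF
$$
V(x,\psi)=\eta^\top P\eta+\sum_{i=1}^\nu\int_{\mathcal I_i}\psi^\top\big(Q_i+(\tau+r_i)R_i\big)\psi\,\mathsf d\tau+\sum_h\int_{-h}^0Y_h^\top S_hY_h\,\mathsf d\tau. \tag{9}
$$
The last sum is the addition to [1]. We call a sum of this kind a *window functional*.

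Let $\mathbf U_h\vartheta=[\chi_a]_{a\in\mathcal R_h}$ and $\mathbf L_h\vartheta=[\chi_{a+h}]_{a\in\mathcal R_h}$. Define the symmetric matrix $\Xi$ by
$$
\begin{aligned}
\vartheta^\top\Xi\vartheta={}&\sum_{i=1}^\nu\Big(\chi_{r_{i-1}}^\top(Q_i+\acute r_iR_i)\chi_{r_{i-1}}-\chi_{r_i}^\top Q_i\chi_{r_i}-\xi_i^\top(I\otimes R_i)\xi_i\Big)\\
&+\sum_h\vartheta^\top\big(\mathbf U_h^\top S_h\mathbf U_h-\mathbf L_h^\top S_h\mathbf L_h\big)\vartheta.
\end{aligned} \tag{10}
$$

Consider the scalar functions $\phi$ on $[-h,0]$ such that, for all $a\in\mathcal R_h$, the translate $\phi(\cdot+a)$ lies in the span of $f_i$ on each cell $\mathcal I_i\subseteq[-a-h,-a]$. They form a finite-dimensional space. Let the column $\phi_h$ be an orthonormal basis of it. Then
$$
\int_{-h}^0(\phi_h\otimes I)Y_h\,\mathsf d\tau=Z_h\eta
$$
for a constant matrix $Z_h$. If the KSD has order at least $d$, the span of $\phi_h$ contains all polynomials of degree less than $d$.

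The first theorem is proved in Appendix A.

*Theorem 1:* Let $K\in\mathcal K$, a decomposition (3) of $\mu$, a node set and a KSD be given. Suppose that symmetric matrices $P,Q_i,R_i,S_h$ and a scalar $\sigma$ satisfy
$$
P+\Big(\mathsf O_n\oplus\operatorname*{\mathbf{diag}}_{i=1}^\nu I_{d_i}\otimes Q_i\Big)+\sum_hZ_h^\top(I\otimes S_h)Z_h\succ0, \tag{11}
$$
$$
Q_i\succ0,\qquad R_i\succ0,\qquad S_h\succeq0,\qquad\sigma>0, \tag{12}
$$
$$
\Psi:=\mathsf{Sy}(\mathbf N^\top P\mathbf M)+\Xi-\mathbf J+\sigma\big(\rho^2\mathbf Y^\top\mathbf Y-\mathbf E^\top\mathbf E\big)\prec0. \tag{13}
$$
Then $K$ is admissible, and the CLS has a coercive storage functional for $\mathsf s$.

*Remark 2:* To recover [1, Theorem 1], take $y=x$, $\rho=0$ and $S_h=0$, with the plant delays as nodes. Then (11) and (12) become [1, (29), (30)]. By Finsler's lemma, (13) holds for some $\sigma>0$ exactly when its $\sigma$-free part is negative definite on $\ker\mathbf E$. On this kernel, $x',\chi_0,z$ are determined by the other coordinates. The resulting inequality is the Schur complement form of [1, (31)], up to an orthogonal change of coordinates.

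The next theorem is our main result. It is proved in Appendix B.

*Theorem 2:* Let $K$ be admissible. Then there is $\rho_*>0$ with the following property. Take any decomposition (3) with $\rho\le\rho_*$, and any finitely generated additive group $\Gamma\subset\mathbb R$ containing $\mathcal R^\circ$. There are a node set $\mathcal R_*\subset\Gamma$ and an integer $d_*$ such that (11)–(13) are feasible for every node set $\mathcal R\supseteq\mathcal R_*$ and every KSD of order at least $d_*$.

Consequently, if $\mu=\mathcal A+\mathcal BK$ satisfies (H), then $K$ is admissible if and only if (11)–(13) are feasible for some decomposition, node set and KSD.

The theorem yields an explicit hierarchy. Suppose that $\mathcal A$ and $\mathcal B$ consist of finitely many atoms and $\mathscr L^2$ densities, and take $\rho=0$. Let $a_1,\dots,a_k$ be the positive pointwise delays together with $r$. *Level $N\ge1$* uses the node set
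$$
\Big\{\sum_{i=1}^kn_ia_i:\ n_i\in\mathbb Z,\ |n_i|\le N\Big\}\cap[0,\infty).
$$
Each $f_i$ consists of the first $N$ normalized Legendre polynomials on its cell. Each $g_i$ is chosen to span also the entries of both open-loop densities. Then $\mathbf E=\mathbf E(K)$ is affine in $K$, and no other matrix depends on $K$.

*Corollary 1:* For such a plant, $K\in\mathcal K$ is admissible if and only if (11)–(13) are feasible at some level, and they are then feasible at all sufficiently high levels.

For the $\mathscr L^2$ gain, let $\gamma_N$ be the infimum of the bounds $\gamma$ feasible at level $N$ with $K\in\mathcal K$ free. Let $\gamma_*$ be the infimum of the true gains over all exponentially stabilizing $K\in\mathcal K$. Then $\gamma_N\ge\gamma_*$ and $\gamma_N\to\gamma_*$.

*Proof:* Let $\Gamma$ be generated by the $a_i$. Every finite subset of $\Gamma\cap[0,\infty)$ is contained in the node sets of all high levels. Theorems 1 and 2 now give the first statement. The second follows because $K$ is admissible for the bound $\gamma$ exactly when it is exponentially stabilizing with gain less than $\gamma$. ■

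The next theorem determines whether the node set has to grow. It is proved in Appendix C.

*Theorem 3:* Let $\rho=0$.

1. If $\mathcal R^\circ\subset h_0\mathbb Z$ for some $h_0>0$, then Theorem 2 holds with $\Gamma=h_0\mathbb Z$ and $\mathcal R_*=\{0,h_0,\dots,r\}$.
2. Let $a,b>0$ have an irrational ratio. There is a sequence of exponentially stable systems (5) of fixed dimensions, with $\mathscr L^2$ gain less than one, whose only delays are the pointwise delays $a$ and $b$. For any fixed node set, (11)–(13) with $\gamma=1$ are feasible for only finitely many of them, even if the KSD is chosen separately for each.

### A. Inner Convex Approximation

In the setting of Corollary 1, the only nonconvex term is $-\sigma\mathbf E(K)^\top\mathbf E(K)$. We divide (11)–(13) by $\sigma$, keep the names of the rescaled matrices, and put $\acute\sigma=1/\sigma>0$. Linearizing at a given matrix $\widetilde K$, as in [21], yields
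$$
\mathsf{Sy}(\mathbf N^\top P\mathbf M)+\Xi-\acute\sigma\mathbf J\prec\mathsf{Sy}\big(\mathbf E(\widetilde K)^\top\mathbf E(K)\big)-\mathbf E(\widetilde K)^\top\mathbf E(\widetilde K). \tag{14}
$$
For a fixed supply rate, this is an LMI jointly in $K,\acute\sigma,P,Q_i,R_i,S_h$.

*Corollary 2:* In the setting of Corollary 1, fix a dense sequence of matrices in $\mathbb R^{p\times\ell}$. A gain $K\in\mathcal K$ is admissible if and only if it belongs to a solution of (11), (12), (14), for some level and some $\widetilde K$ in the sequence.

*Proof:* The right side of (14) equals $\mathbf E(K)^\top\mathbf E(K)-\Delta^\top\Delta$, where $\Delta=\mathbf E(K)-\mathbf E(\widetilde K)$. Hence (14) implies (13). Conversely, (13) implies (14) for all $\widetilde K$ near $K$. Apply Corollary 1. ■

## IV. Examples

Both examples use $\rho=0$. They show that Theorem 2 is false without the window functional. We will need the auxiliary functional
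$$
V_+(\psi)=\sum_{a\in\mathcal R}\int_{-a}^0|\psi|^2\mathsf d\tau+\int_{-r_\nu}^0(\tau+r_\nu)|\psi|^2\mathsf d\tau.
$$
It has the form (9) with $Q_i\succeq I$ and $R_i=I$. Its derivative along trajectories is
$$
(\nu+r_\nu)|\chi_0|^2-\sum_{a\ne0}|\chi_a|^2-\|\psi\|^2. \tag{15}
$$

*Example 1 (stability).* Let $0<a<b$ and $\kappa\ge1$. Consider the neutral system
$$
\dot x=-x+y,\qquad y(t)=\kappa N_1y(t-a)+\kappa N_2y(t-b)+w(t),\qquad z=x,
$$
$$
N_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad N_2=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
$$

*With all $S_h=0$, the conditions are infeasible for every node set, KSD and supply rate.* Evaluate (13) at $x=z=w=0$, $\xi_i=0$ and $x'=\chi_0=\kappa N_1\chi_a+\kappa N_2\chi_b$. Then $\eta=0$ and $\mathbf E\vartheta=0$. For nonzero $\chi$ we obtain
$$
\chi_0^\top Q_1\chi_0<\sum_{i=1}^\nu\chi_{r_i}^\top X_i\chi_{r_i},
$$
where $X_i=Q_i-Q_{i+1}-\acute r_{i+1}R_{i+1}$ for $i<\nu$ and $X_\nu=Q_\nu$.

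Thus every $X_i\succ0$. Since $\sum_iX_i\preceq Q_1$, also $X_i\preceq Q_1$. Hence $\kappa N_1$ and $\kappa N_2$ are strict contractions in the norm defined by $Q_1$. This is impossible, because their product is $\mathbf{diag}(\kappa^2,-\kappa^2,0)$.

*With the window functional, at most ten nodes and constant $f_i$ suffice for every $\kappa$.* Take $\mathcal R=\{ia+lb: i,l\ge0,\ i+l\le3\}$ with integers $i,l$. The matrix $N=s_1N_1+s_2N_2$ satisfies $N^3=0$, so
$$
(I+\kappa N+\kappa^2N^2)(I-\kappa N)=I.
$$
Let $T_{il}$ be the coefficient of $s_1^is_2^l$ in the first factor, and put $e_\lambda=\chi_\lambda-\kappa N_1\chi_{\lambda+a}-\kappa N_2\chi_{\lambda+b}$. The identity gives $\chi_0=\sum_{i+l\le2}T_{il}e_{ia+lb}$. Therefore
$$
|\chi_0|^2\le c\sum_{i+l\le2}|e_{ia+lb}|^2,\qquad c=\sum_{i+l\le2}\|T_{il}\|^2\ge1.
$$
The functional
$$
V=|x|^2+2c\sum_{1\le i+l\le2}\int_{-ia-lb}^0\big|\psi(\tau)-\kappa N_1\psi(\tau-a)-\kappa N_2\psi(\tau-b)\big|^2\mathsf d\tau
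$$
has the form (9) with $S_h\succeq0$. On $\ker\mathbf E$ we have $e_0=w$, so its derivative is at most $-|x|^2-|\chi_0|^2+12c|w|^2$. Add a small positive multiple of $V_+$. By (15) and Finsler's lemma, (11)–(13) hold for every $\gamma>12c$.

*Example 2 (performance).* Let $k\ge2$ be a power of two. The Rudin–Shapiro signs $c_i=\pm1$ satisfy $|\sum_{i=0}^{k-1}c_ie^{\mathsf ji\theta}|\le\sqrt{2k}$ for all real $\theta$ [22]. Consider
$$
n=0,\qquad y=w,\qquad z(t)=\sum_{i=0}^{k-1}c_i\,y(t-i).
$$
By Theorem 2, every $\gamma>\sqrt{2k}$ is certified.

Now let all $S_h=0$. Evaluate (13) at $\chi_i=c_i$ for $i=0,\dots,k-1$, with $\chi_a=1$ at the other nodes, all $\xi_i=0$, $w=c_0$ and $z=k$. The $Q_i$ cancel, leaving $\sum_i\acute r_iR_i<\gamma-k^2/\gamma$. Thus $\gamma>k$ for every node set and KSD. The block-diagonal weights overestimate the gain by a factor of at least $\sqrt{k/2}$.

## V. Conclusion

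Coupling history windows of equal length turns the KSD condition of [1] into a characterization of exponentially stabilizing, strictly dissipative memoryless gains. The characterization holds under (H) for well-posed retarded, neutral and difference systems with bounded memory, whether or not the delays are commensurate.

The order $d_*$ is obtained by compactness, so the proof gives no convergence rate. The joint search over $K$ remains nonconvex. For measures violating (H), we have proved sufficiency, but necessity only when a decomposition with $\rho\le\rho_*$ exists.

## Appendix A: Proof of Theorem 1

Let $\mathcal E(\mathcal R)$ be the Hilbert space of tuples $\zeta=(x,v,\chi,\psi)$ with $\psi\in\mathscr L^2([-r_\nu,0];\mathbb R^\ell)$. No relation between $\chi$ and $\psi$ is imposed. The squared norm is $|\zeta|_0^2+\|\psi\|^2$, where
$$
|\zeta|_0^2=|x|^2+|v|^2+|\chi|^2.
$$
A tuple determines $\vartheta$ through (6). Put $\psi_\perp=\psi-(g_i^\top\otimes I_\ell)\xi_i$ on $\mathcal I_i$. The vectors $\vartheta$ correspond isometrically to the tuples with $\psi_\perp=0$. Define
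$$
\mathsf q(\zeta)=\mathsf s(z,w)+\sigma|\mathbf E\vartheta|^2-\sigma\rho^2|\chi_0|^2.
$$
Since $\sum_i\widehat A_i\xi_i=\int\widetilde A\psi$, this form does not depend on the KSD or on the nodes outside $\mathcal R^\circ$. It has finite rank, so it is continuous along weakly convergent sequences.

For $V$ as in (9), with symmetric parameters of any sign, define the bounded quadratic form
$$
\mathcal DV(\zeta)=\vartheta^\top\big(\mathsf{Sy}(\mathbf N^\top P\mathbf M)+\Xi\big)\vartheta-\sum_i\int_{\mathcal I_i}\psi_\perp^\top R_i\psi_\perp\,\mathsf d\tau.
$$
Then
$$
\mathcal DV-\mathsf q=\vartheta^\top\Psi\vartheta-\sum_i\int_{\mathcal I_i}\psi_\perp^\top R_i\psi_\perp\,\mathsf d\tau. \tag{16}
$$
For any signals with $x$ locally in $\mathscr W^{1,2}$ and $y$ locally in $\mathscr L^2$, the associated tuples $\zeta(t)$ satisfy
$$
V(x(t_2),y_{t_2})-V(x(t_1),y_{t_1})=\int_{t_1}^{t_2}\mathcal DV(\zeta(t))\,\mathsf dt. \tag{17}
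$$
For smooth signals this follows by differentiation, and in general by density.

Tuples with smooth $\psi$ and $\chi_a=\psi(-a)$ are dense in $\mathcal E(\mathcal R)$, and each arises from smooth signals. Hence (17) shows that *$\mathcal DV$ depends only on the functional $V$, and not on its representation* (9).

Assume now (11)–(13). In the $Q_i$ term, split $\psi$ into its projection on the span of $f_i$ and the orthogonal remainder. Bessel's inequality bounds each $S_h$ term below by $\eta^\top Z_h^\top(I\otimes S_h)Z_h\eta$, and the $R_i$ terms are nonnegative. By (11) and $Q_i\succ0$, we get $V\ge c(|x|^2+\|\psi\|^2)$ for some $c>0$.

For the remainder $\mu_e$, define
$$
V_e(\psi)=\sup\int_0^{t_1}\big(|\mu_e*y|^2-\rho^2|y|^2\big)\,\mathsf dt,
$$
where the supremum is over $t_1\ge0$ and all $\mathscr L^2$ continuations $y$ of $\psi$ to $[0,t_1]$. Extending $y$ by zero and using Plancherel's theorem gives $0\le V_e(\psi)\le\rho^2\|\psi\|^2$. Concatenating continuations gives
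$$
V_e(y_{t_2})-V_e(y_{t_1})\le\int_{t_1}^{t_2}\big(\rho^2|y|^2-|\mu_e*y|^2\big)\,\mathsf dt.
$$
The functional $\overline V=V+\sigma V_e$ is therefore bounded above and below by positive multiples of $|x|^2+\|\psi\|^2$.

Extend the initial history by zero to $[-r_\nu,0]$. Along the CLS, $\mathbf E\vartheta=\mu_e*y$. By (13), (16) and (17), there is $\varepsilon>0$ with
$$
\overline V(t_2)-\overline V(t_1)\le\int_{t_1}^{t_2}\big(\mathsf s(z,w)-\varepsilon|\vartheta|^2\big)\,\mathsf dt. \tag{18}
$$

Let $w=0$, so that $\mathsf s\le0$. The vector $\vartheta$ contains $x$, $\dot x$ and $y(\cdot-r_\nu)$. Hence $\int_t^{t+r_\nu}|\vartheta|^2$ dominates a positive multiple of $|x(t)|^2+\|y_t\|^2$. It follows that $\overline V$ is nonincreasing and that $\overline V(t+r_\nu)\le c'\,\overline V(t)$ for some $c'<1$. This is exponential stability.

For zero initial data, (18) gives $\int_0^t\mathsf s\ge\varepsilon\int_0^t|w|^2$ for all $t$. Letting $t\to\infty$, which Lemma 1 permits, gives strict dissipativity. ■

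## Appendix B: Proof of Theorem 2

Call a complex tuple *harmonic* if, for some $\omega\in\mathbb R$,
$$
x'=\mathsf j\omega x,\qquad\chi_a=e^{-\mathsf j\omega a}\chi_0,\qquad\psi(\tau)=e^{\mathsf j\omega\tau}\chi_0.
$$

*Lemma 2:* If $K$ is admissible, there are $\sigma,\varepsilon,\rho_*>0$ such that, for every decomposition with $\rho\le\rho_*$ and every harmonic tuple,
$$
\mathsf q(\zeta)\ge2\varepsilon\big(|x|^2+|v|^2+|\chi_0|^2\big). \tag{19}
$$

*Proof:* Take arbitrary smooth signals $x,y,z,w$ with compact support in $(0,\infty)$. Put $e=\mathbf{Col}(\dot x,y,z)-Ax-Dw-\mu*y$. Then $(x,y,z)$ is the solution with zero initial data and forcing $Dw+e$. Split it into the responses to $Dw$ and to $e$. Definition 1 and Lemma 1 give a constant $c$ with
$$
\int_0^\infty\mathsf s\ge\varepsilon_0\|w\|^2-c\|w\|\|e\|-c\|e\|^2,\qquad\|(x,\dot x,y,z,w)\|^2\le c\big(\|w\|^2+\|e\|^2\big).
$$
Hence there are $\sigma,\varepsilon>0$ such that
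$$
\int_0^\infty\mathsf s+\frac\sigma2\|e\|^2\ge3\varepsilon\|(x,\dot x,y,z,w)\|^2.
$$
Adding real and imaginary parts extends this to complex signals.

Apply it to constant vectors $x,y,z,w$ multiplied by $L^{-1/2}\varphi(t/L)e^{\mathsf j\omega t}$, where $\varphi\in C_c^\infty(0,\infty)$ and $\|\varphi\|=1$. Letting $L\to\infty$ gives
$$
\mathsf s(z,w)+\frac\sigma2\big|\mathbf E\vartheta-\widehat\mu_e(\omega)y\big|^2\ge3\varepsilon\big(|x|^2+|v|^2+|y|^2\big)
$$
for the harmonic tuple with $\chi_0=y$. The second term is at most $\sigma|\mathbf E\vartheta|^2+\sigma\rho^2|y|^2$. Thus (19) holds with $\rho_*^2=\varepsilon/(2\sigma)$. ■

*Lemma 3:* Let $\Theta$ be real symmetric. Suppose that $\vartheta^*\Theta\vartheta>0$ for every nonzero complex $\vartheta$ satisfying $\cos\beta\,\mathbf M\vartheta=\mathsf j\sin\beta\,\mathbf N\vartheta$ for some real $\beta$. Then $\Theta\succ\mathsf{Sy}(\mathbf N^\top P\mathbf M)$ for some real symmetric $P$.

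*Proof:* Otherwise, separation from the positive definite cone gives $X=ZZ^\top\ne0$ with $\operatorname{tr}(\Theta X)\le0$ and $\mathsf{Sy}(\mathbf MX\mathbf N^\top)=0$. The rows of $(\mathbf N-\mathbf M)Z$ and of $(\mathbf N+\mathbf M)Z$ then have the same Gram matrix. Hence $(\mathbf N-\mathbf M)Z=(\mathbf N+\mathbf M)ZU$ for an orthogonal $U$.

Choose an orthonormal eigenbasis with $Uu_k=e^{-2\mathsf j\beta_k}u_k$. The vectors $\vartheta_k=Zu_k$ satisfy the stated relation with $\beta_k$, and $X=\sum_k\vartheta_k\vartheta_k^*$. So $\operatorname{tr}(\Theta X)>0$, a contradiction. ■

Fix $\sigma,\varepsilon$ from Lemma 2 and a decomposition with $\rho\le\rho_*$. For a finite set $F\subset\Gamma$ and $\lambda\in\Gamma$, put
$$
c_\lambda=\frac{|\{(a,b)\in F^2:b-a=\lambda\}|}{|F|}=c_{-\lambda}.
$$
The group $\Gamma$ is isomorphic to some $\mathbb Z^k$. If $F$ runs through growing cubes in $\mathbb Z^k$, then $c_\lambda\to1$ for each fixed $\lambda$. Translating $F$ by a multiple of $r$, we may also assume $F\subset[0,\infty)$.

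Steps 1 and 2 construct a functional with the required derivative, without sign constraints on its parameters. Steps 3–6 recover the sign constraints.

**Step 1: High frequencies.** Fix $\omega$ and complex vectors $v,y$. By Dirichlet's simultaneous approximation theorem, there are $\omega_k\to\infty$ with $e^{-\mathsf j\omega_ka}\to e^{-\mathsf j\omega a}$ for all $a\in\mathcal R^\circ$. Take the harmonic tuples of frequency $\omega_k$ with this $v$, with $\chi_0=y$ and with $x=x'/(\mathsf j\omega_k)$. Their $x$ components tend to zero and their histories tend weakly to zero. So (19) gives
$$
\mathsf q\big(0,v,[e^{-\mathsf j\omega a}y]_a,0\big)\ge2\varepsilon\big(|v|^2+|y|^2\big). \tag{20}
$$
The case $y=0$ shows that the minimum
$$
\chi^\top H\chi=\min_v\big(\mathsf q(0,v,\chi,0)-\varepsilon|v|^2\big)
$$
exists. It is given by a real symmetric Schur complement $H=[H_{ab}]_{a,b\in\mathcal R^\circ}$, which also gives the minimum for complex vectors.

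Let $C_\lambda=\sum_{b-a=\lambda}H_{ab}$ be the *diagonal sums* of $H$. By (20), $\sum_\lambda C_\lambda e^{-\mathsf j\omega\lambda}\succeq2\varepsilon I$ for all $\omega$. Put $G_0=C_0-\varepsilon I$, put $G_\lambda=C_\lambda/c_\lambda$ for nonzero $\lambda\in\mathcal R^\circ-\mathcal R^\circ$, and put $G_\lambda=0$ otherwise. For a large cube $F\subset[0,\infty)$,
$$
G(\omega):=\sum_\lambda G_\lambda e^{-\mathsf j\omega\lambda}\succeq0\qquad\text{for all }\omega.
$$
The matrix $\mathbf G=|F|^{-1}[G_{b-a}]_{a,b\in F}$ is positive semidefinite. Indeed, $\sum_{a,b\in F}\chi_a^\top G_{b-a}\chi_b$ is the mean value over $\omega\in\mathbb R$ of $\pi(\omega)^*G(\omega)\pi(\omega)$, where $\pi(\omega)=\sum_{a\in F}\chi_ae^{\mathsf j\omega a}$. The diagonal sums of $\mathbf G$ are $C_0-\varepsilon I$ for $\lambda=0$ and $C_\lambda$ otherwise.

Let $\mathcal R'=\mathcal R^\circ\cup F$, $T=\max\mathcal R'$ and $\varepsilon_1=\varepsilon/(3|\mathcal R'|)$. Pad $H$ and $\mathbf G$ with zeros so that they are indexed by $\mathcal R'$. All diagonal sums of
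$$
\Delta=H-\mathbf G-3\varepsilon_1I
$$
vanish. For $a,b\in\mathcal R'$, let $(a',b')$ be the pair in $\mathcal R'\times\mathcal R'$ with $b'-a'=b-a$ and the smallest first entry. Define
$$
W(\psi)=-\sum_{a,b\in\mathcal R'}\int_{-(a-a')}^0\psi(\tau-a')^\top\Delta_{ab}\,\psi(\tau-b')\,\mathsf d\tau.
$$
This is a window functional on $\mathcal R'$, and
$$
\mathcal DW=\sum_{a,b}\big(\chi_a^\top\Delta_{ab}\chi_b-\chi_{a'}^\top\Delta_{ab}\chi_{b'}\big)=\chi^\top\Delta\chi.
$$
It follows that $(\mathsf q-\mathcal DW)(0,v,\chi,0)\ge\varepsilon|v|^2+3\varepsilon_1|\chi|^2$.

On a harmonic tuple $\mathbf L_h\vartheta=e^{-\mathsf j\omega h}\mathbf U_h\vartheta$, so $\mathcal DW=0$. Also $|\chi|^2=|\mathcal R'||\chi_0|^2$ there. Let $\mathcal C$ consist of the harmonic tuples over $\mathcal R'$ and all complex tuples $(0,v,\chi,0)$. Together with (19), we have shown that
$$
\mathsf q-\mathcal DW\ge3\varepsilon_1|\zeta|_0^2\qquad\text{on }\mathcal C. \tag{21}
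$$

**Step 2: The matrix $P$.** In this step the node set is $\mathcal R'$. Put $\delta=\varepsilon_1/(2T)$ and
$$
V_R=\delta\int_{-T}^0(\tau+T)|\psi|^2\mathsf d\tau,\qquad\text{so that}\qquad\mathcal DV_R=\frac{\varepsilon_1}2|\chi_0|^2-\delta\|\psi\|^2.
$$
Write
$$
\mathsf q-\mathcal DW-\mathcal DV_R-\varepsilon_1|\zeta|_0^2=\mathsf b(\zeta)+\delta\|\psi\|^2.
$$
The form $\mathsf b$ has finite rank, and $\mathsf b\ge\varepsilon_1|\zeta|_0^2$ on $\mathcal C$ by (21).

For each $d$, choose a KSD in which $f_i$ spans exactly the polynomials of degree less than $d$. Let $\Theta_d$ be the matrix of $\mathsf b+\delta\|\psi\|^2$ on the tuples with $\psi_\perp=0$. We claim that some $\Theta_d$ satisfies the hypothesis of Lemma 3.

Suppose not. For every $d$ there are then a complex unit tuple $\zeta_d$ and $\beta_d\in[0,2\pi]$ satisfying the relation in Lemma 3, with
$$
\mathsf b(\zeta_d)+\delta\|\psi_d\|^2\le0. \tag{22}
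$$
Pass to a subsequence with $\beta_d\to\beta$ and $\zeta_d\rightharpoonup\zeta$. By (7), the limit satisfies $\cos\beta\,x'=\mathsf j\sin\beta\,x$ and
$$
\cos\beta\Big(f(-r_{i-1})\chi_{r_{i-1}}-f(-r_i)\chi_{r_i}-\int_{\mathcal I_i}f'\psi\Big)=\mathsf j\sin\beta\int_{\mathcal I_i}f\psi
$$
for every cell and every polynomial $f$. By density, the same holds for all $f\in C^1(\mathcal I_i)$.

If $\cos\beta=0$, then $x=0$ and $\psi=0$. Otherwise put $\omega=\tan\beta$. Compactly supported $f$ give $\psi'=\mathsf j\omega\psi$ on each cell. General $f$ then show that the endpoint values of $\psi$ on $\mathcal I_i$ are $\chi_{r_i}$ and $\chi_{r_{i-1}}$, so $\zeta$ is harmonic. In both cases $\zeta\in\mathcal C$, and (22) gives
$$
\varepsilon_1|\zeta|_0^2+\delta\limsup_d\|\psi_d\|^2\le0.
$$
Since $|\zeta_d|_0\to|\zeta|_0$, this contradicts the normalization of $\zeta_d$. The claim follows.

Lemma 3 now gives an order $d'$ and a functional $V_P=\eta^\top P\eta$ with $\mathcal DV_P\le\mathsf b+\delta\|\psi\|^2$ whenever $\psi_\perp=0$. Neither $\mathsf b$ nor $\mathcal DV_P$ depends on $\psi_\perp$, so the inequality holds for all tuples. With $V_1=V_P+W+V_R$, it reads
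$$
\mathsf q-\mathcal DV_1\ge\varepsilon_1|\zeta|_0^2\qquad\text{on }\mathcal E(\mathcal R'). \tag{23}
$$

**Step 3: Coercivity.** Take $x_0$ and $\psi\in\mathscr L^2([-T,0];\mathbb R^\ell)$, and extend $\psi$ by zero to $\mathbb R$. Solve the CLS from these data with $w=0$ and the additional forcing $-\mu_e*\psi$. This forcing has compact support, so the solution decays exponentially by Lemma 1.

Along this solution $\mathbf E\vartheta=\mu_e*(y\,1_{[0,\infty)})$. Plancherel's theorem and $\mathsf s(z,0)\le0$ give $\int_0^\infty\mathsf q\,\mathsf dt\le0$. Integrating (23) and using (17), we get
$$
V_1(x_0,\psi)\ge\varepsilon_1\int_0^\infty\big(|x|^2+|\dot x|^2+|y(t-T)|^2\big)\,\mathsf dt\ge\varepsilon_1\big(|x_0|^2+\|\psi\|^2\big).
$$
Here we used $|x_0|^2=-2\int_0^\infty x^\top\dot x\,\mathsf dt$. Since $V_R\le\frac{\varepsilon_1}2\|\psi\|^2$, it follows that
$$
V_P(x,\psi)+W(\psi)\ge\frac{\varepsilon_1}2\big(|x|^2+\|\psi\|^2\big). \tag{24}
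$$

**Step 4: Positive window weights.** Put $W'=W-\frac{\varepsilon_1}4\|\psi\|^2$. By (24),
$$
V_P+W'\ge\frac{\varepsilon_1}4\big(|x|^2+\|\psi\|^2\big). \tag{25}
$$
We show that $W'$ has a representation with positive semidefinite weights on a finer node set.

The functional $W'$ is a window functional on $\mathcal R'$, with symmetric weights $S'_h$ of unknown sign. With $\psi$ extended by zero, it can be written as
$$
W'(\psi)=\sum_\lambda\int_{\mathbb R}\psi(\tau)^\top W_\lambda(\tau)\psi(\tau-\lambda)\,\mathsf d\tau,\qquad
W_\lambda=\sum_h\sum_{\substack{a,b\in\mathcal R'_h\\b-a=\lambda}}(S'_h)_{ab}\,1_{(-a-h,-a)}.
$$
Only $\lambda\in\mathcal R'-\mathcal R'$ contribute. Each $W_\lambda$ is a step function with jumps in $-\mathcal R'$, and $W_{-\lambda}(\tau-\lambda)=W_\lambda(\tau)^\top$.

Take a new cube $F\subset\Gamma$, with its coefficients $c_\lambda$. For $\tau$ outside the finite set $F-\mathcal R'$, define
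$$
F(\tau)=\{a\in F:-T<\tau-a<0\},\qquad\mathbf W(\tau)=[W_{b-a}(\tau-a)]_{a,b\in F(\tau)}.
$$
The matrix $\mathbf W(\tau)$ is symmetric, and we claim that $\mathbf W(\tau)\succeq\frac{\varepsilon_1}4I$. Given $\chi=[\chi_a]_{a\in F(\tau)}$, let
$$
\psi_k=\sqrt k\sum_{a\in F(\tau)}\chi_a\,1_{(\tau-a,\ \tau-a+1/k)}.
$$
For large $k$ we have $\|\psi_k\|=|\chi|$ and $W'(\psi_k)=\chi^\top\mathbf W(\tau)\chi$. Since $\psi_k\rightharpoonup0$ and $V_P$ has finite rank, $V_P(0,\psi_k)\to0$. The claim follows from (25).

Now put
$$
\mathbf S(\tau)=[W_{b-a}(\tau-a)/c_{b-a}]_{a,b\in F(\tau)}.
$$
For fixed $\lambda$, the blocks with $b-a=\lambda$ occupy each block row and each block column at most once. Therefore
$$
\|\mathbf S(\tau)-\mathbf W(\tau)\|\le\sum_{\lambda\in\mathcal R'-\mathcal R'}\big|c_\lambda^{-1}-1\big|\,\sup_s\|W_\lambda(s)\|.
$$
Choose $F$ so large that these $c_\lambda$ are positive and the right side is at most $\varepsilon_1/4$. Then $\mathbf S(\tau)\succeq0$ for all $\tau\notin F-\mathcal R'$.

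Each difference $\lambda$ arises from exactly $c_\lambda|F|$ pairs in $F^2$. Substituting $s=\tau-a$ in each term gives the exact identity
$$
W'(\psi)=\frac1{|F|}\int_{\mathbb R}\sum_{a,b\in F(\tau)}\psi(\tau-a)^\top\mathbf S_{ab}(\tau)\,\psi(\tau-b)\,\mathsf d\tau. \tag{26}
$$
The set $F(\tau)$ is empty outside the convex hull of $F-\mathcal R'$. Between consecutive points $\alpha-h<\alpha$ of $F-\mathcal R'$, both $F(\tau)$ and $\mathbf S(\tau)$ are constant. The corresponding part of (26) couples windows of length $h$ with a constant positive semidefinite weight. These windows have the nodes $a-\alpha$ and $a-\alpha+h$, for $a\in F(\tau)$. All such nodes belong to
$$
\mathcal R_*=(\mathcal R'+F-F)\cap[0,T]\subset\Gamma,
$$
which contains $\mathcal R'$. Thus $W'$ is a window functional on $\mathcal R_*$ with weights $S_h\succeq0$.

**Step 5: Finitely many moments suffice.** In this representation, replace each $Y_h$ by its orthogonal projection on the polynomials of degree less than $d$, and call the result $W'_d$. These forms have finite rank and increase pointwise to $W'$. We claim that for some $d_*\ge d'$,
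$$
V_P(x,\psi)+W'_{d_*}(\psi)+\frac{\varepsilon_1}4\|\psi\|^2>0\qquad\text{for all }(x,\psi)\ne0. \tag{27}
$$
Otherwise, for each $d\ge d'$ there is a unit pair $(x_d,\psi_d)$ violating (27) with $d$ in place of $d_*$. A subsequence converges weakly to some $(x,\psi)$. Use $W'_k\le W'_d$ for fixed $k\le d$, let $d\to\infty$, and then let $k\to\infty$. This gives
$$
V_P(x,\psi)+W'(\psi)+\frac{\varepsilon_1}4\limsup_d\|\psi_d\|^2\le0.
$$
By (25), $x=0$ and $\|\psi_d\|\to0$ along the subsequence. This contradicts the normalization.

**Step 6: The matrix inequalities.** Let $\mathcal R\supseteq\mathcal R_*$, and take any KSD of order at least $d_*$. Choose $0<\varepsilon_2<\varepsilon_1/(\nu+r_\nu)$ and set
$$
V=V_1+\varepsilon_2V_+=V_P+W'+\Big(\frac{\varepsilon_1}4\int_{-T}^0|\psi|^2\mathsf d\tau+V_R+\varepsilon_2V_+\Big).
$$
This functional has the form (9) on $\mathcal R$:

- The moments in $V_P$ are linear in the new $\eta$, which defines $P$.
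- The weights $S_h\succeq0$ are those of Step 4, padded with zeros.
- The bracket gives $R_i\succeq\varepsilon_2I$ and $Q_i\succeq\varepsilon_2I$, with $Q_i\succeq(\varepsilon_2+\varepsilon_1/4)I$ on the cells inside $[-T,0]$.

So (12) holds.

The form $\mathcal DV_1$ is unaffected by the change of representation. By (15), (23) and the choice of $\varepsilon_2$, the form $\mathsf q-\mathcal DV$ is positive definite on $\mathcal E(\mathcal R)$. Restricting (16) to $\psi_\perp=0$ gives (13).

Finally, let $\eta\ne0$. Let $(x,\psi)$ be the pair with these moments for which $\psi$ lies in the span of $f_i$ on each cell. The span of $\phi_h$ contains the polynomials of degree less than $d_*$. Hence the quadratic form in (11), evaluated at $\eta$, is at least
$$
V_P(x,\psi)+W'_{d_*}(\psi)+\frac{\varepsilon_1}4\int_{-T}^0|\psi|^2\mathsf d\tau+\varepsilon_2\|\psi\|^2.
$$
This is positive by (27), which proves (11).

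The last assertion of the theorem follows from Proposition 1 and Theorem 1. ■

## Appendix C: Proof of Theorem 3

**Part 1.** We use the matrix Fejér–Riesz theorem [23]. It states that a positive semidefinite matrix trigonometric polynomial of degree at most $k$ equals $B^*B$ on the unit circle, for a matrix polynomial $B$ of degree at most $k$.

Apply it to $\sum_\lambda C_\lambda e^{-\mathsf j\omega\lambda}-\varepsilon I$ in Step 1. We obtain a factor $\sum_{a\in\mathcal R'}B_ae^{-\mathsf j\omega a}$ with $\mathcal R'=\{0,h_0,\dots,r\}$. The matrix $\mathbf G=\operatorname{Re}[B_a^*B_b]_{a,b}$ is positive semidefinite and has the diagonal sums required in Step 1. The rest of Appendix B is unchanged, with $T=r$. It gives $\mathcal R'\subseteq\mathcal R_*\subseteq h_0\mathbb Z\cap[0,r]=\mathcal R'$.

**Part 2.** We use a scaling argument in the spirit of [24]; see [25] for general results on the absence of degree bounds. Motzkin's polynomial
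$$
\mathfrak m(X)=X_1^4X_2^2+X_1^2X_2^4-3X_1^2X_2^2+1
$$
is nonnegative on $\mathbb R^2$ and is not a sum of squares of real polynomials [26]. For $\theta\in\mathbb R^2$ and $k\ge1$, put
$$
m_k(\theta)=\mathfrak m(k\sin\theta_1,k\sin\theta_2)+\frac1k,\qquad\mathbf y(\theta)=\big[e^{-\mathsf j(i\theta_1+l\theta_2)}\big]_{0\le i,l\le4}\in\mathbb C^{25}.
$$
The trigonometric polynomial $m_k$ is real, even, and of degree at most four in each variable. Hence $m_k=\mathbf y^*H_k\mathbf y$ for a real symmetric $H_k$. Choose a small $\epsilon_k>0$ and a real square matrix $O_k$ with $O_k^\top O_k=I/25-\epsilon_kH_k$.

The $k$th system has $n=0$, $y=[y_{il}]_{0\le i,l\le4}$ and
$$
y_{00}=w,\qquad y_{i+1,0}(t)=y_{i0}(t-a),\qquad y_{i,l+1}(t)=y_{il}(t-b),\qquad z=O_ky.
$$
Its free solutions vanish in finite time. Its gain is less than one, because
$$
|O_k\mathbf y(\theta)|^2=1-\epsilon_km_k(\theta)\le1-\epsilon_k/k.
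$$

Suppose that one node set $\mathcal R$ works for infinitely many $k$. Since $a/b$ is irrational, there is a $\mathbb Q$-linear map $\Lambda$ from the rational span of $\mathcal R$ to $\mathbb R^2$ with $\Lambda(a)=(1,0)$ and $\Lambda(b)=(0,1)$. Define $\vartheta(\theta)$ by
$$
w=1,\qquad z=O_k\mathbf y(\theta),\qquad\chi_\lambda=e^{-\mathsf j\theta\cdot\Lambda(\lambda)}\mathbf y(\theta)\quad(\lambda\in\mathcal R),\qquad\xi_i=0.
$$
Then $\eta=0$ and $\mathbf E\vartheta=0$, and the $Q_i$ and $S_h$ terms in (10) cancel. Thus
$$
\epsilon_km_k(\theta)=\sum_i\acute r_i\,\mathbf y(\theta)^*R_i\mathbf y(\theta)-\vartheta(\theta)^*\Psi\vartheta(\theta).
$$
The right side is a positive semidefinite Hermitian form in a list of $L$ exponentials $e^{\mathsf j\theta\cdot\alpha}$, $\alpha\in\mathbb R^2$. This list does not depend on $k$. Consequently,
$$
m_k(X/k)=\sum_{l=1}^L|u_{kl}(X)|^2,
$$
where each $u_{kl}$ is an exponential sum whose frequencies are $O(1/k)$.

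The left side tends pointwise to $\mathfrak m(X)$ and is at most $c(1+|X|)^6$, uniformly in $k$. Along a subsequence, each $(1+|X|)^{-3}u_{kl}$ therefore converges weak-star in $\mathscr L^\infty$ to some $(1+|X|)^{-3}u_l$. The Fourier transform of the tempered distribution $u_l$ is supported at the origin, so $u_l$ is a polynomial.

Take a Schwartz function whose Fourier transform equals one near the origin. Convolution with it fixes $u_l$, and fixes $u_{kl}$ for large $k$. The weak-star convergence thus implies $u_{kl}\to u_l$ pointwise. We conclude that
$$
\mathfrak m=\sum_{l=1}^L\big((\operatorname{Re}u_l)^2+(\operatorname{Im}u_l)^2\big),
$$
a contradiction. ■
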